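# How much data does it take to rule out label bias? A study of labeled and unlabeled samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two groups receive a favorable label at different rates, one possible explanation is a fair world whose labels were corrupted. Favier et al. characterized the distributions that admit this explanation under statistical parity, and left open how to check their condition from data. We determine, up to constant factors, the smallest violation that any method can detect from any number of labeled and unlabeled observations. With $n$ feature values and a violation of size $\varepsilon$ in total variation, the optimal size of a purely labeled sample is
$$\Theta\Big(\frac{n}{\varepsilon\log n}+\frac{n}{\varepsilon^2\log^3 n}\Big).$$
Unlabeled data cannot bring the total below order $n/(\varepsilon\log n)$, but that many unlabeled points reduce the number of labels to $n^{1-\Theta(\sqrt\varepsilon)}$. In contrast, exhibiting subpopulations that violate the condition takes $n^{1-O(\varepsilon)}$ labels. Label bias can therefore be refuted long before one can say where it fails.

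## 1 Introduction

Suppose that an employer's records rate half of the men and a quarter of the women as ready for promotion. An analyst suggests that both groups deserve the rating equally often, and that ratings were flipped at random at group-dependent rates. If so, there is a case for training under a demographic parity constraint. Before acting on this explanation, one would like to know whether the records contradict it.

Favier et al. [1] show that they can. In their *Fair World Framework*, each group determines an interval of possible fair base rates, and the explanation is available exactly when the intervals meet. The endpoints depend on the extreme conditional probabilities of the label, so a single rare feature value can change them completely. The authors note that their conditions presuppose the exact conditional distribution. They leave relaxing the conditions, and detecting them in data, to future work [1, Sections 7.1 and 9].

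We settle both questions for the interval condition. Suppose the features take $n$ values and we have $m$ labeled and $u$ unlabeled observations. Put $L=\log n$ and $\ell=\log(enL/m)$. We prove that the smallest detectable violation has order
$$
\rho(n,m,u)=
\begin{cases}
\min\Big\{1,\ \dfrac{n}{(m+u)L}+\dfrac{\ell^2}{L^2}\Big\} & \text{if } m\le nL,\\[3mm]
\sqrt{\dfrac{n}{mL^3}} & \text{if } m>nL.
\end{cases}\tag{1}
$$

The paper makes four contributions.

1. We relax the interval condition to one that is stable in total variation (Theorem 4.2).
2. We construct a test, and a confidence interval for the fair base rate, that attain (1) (Theorem 5.2).
3. We prove that no method improves on (1) by more than a constant factor (Theorem 6.1). When the feature distribution is known, the label complexity passes through infinitely many exact orders of the form $n^{1-1/d}$ (Theorem 7.1).
4. We prove that locating a violation is strictly harder than detecting it (Theorem 7.2).

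The lower bounds mark how far the criterion of [1] can be made operational without assumptions on the features. The upper bounds show that almost all of the required data may be unlabeled.

## 2 Related Work

### 2.1 Fairness under biased labels

Wick et al. [2], Blum and Stangl [3], and Sharma and Deshpande [4] ask whether fairness constraints recover a good classifier when the bias model is given. Favier et al. [1] ask whether the model is consistent with the observed distribution at all. We know of no earlier sample complexity bounds for their condition.

The largest conditional probability of a label also appears in mixture proportion estimation. Blanchard, Lee and Scott [5] and Garg et al. [6] bound it by finding a subpopulation in which the label is frequent. Theorem 7.2 shows that this strategy cannot attain (1).

### 2.2 Estimation and testing on large domains

The closest upper bounds concern sums such as $\sum_x(p_x-cq_x)_+$. Valiant and Valiant [7], Jiao, Han and Weissman [8], and Liu and Oh [9] estimate them with error of order $\sqrt{n/(m\log n)}$, which is optimal for estimation. This corresponds to $n/(\varepsilon^2\log n)$ labels. Our test saves a factor of order $\min\{1/\varepsilon,\log^2n\}$ without unlabeled data, and a power of $n$ with it.

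From these papers and from Wu and Yang [10] we borrow unbiased polynomial estimators, localization by a pilot sample, and moment matching. Ferreira Pinto and Harms [11] use Chebyshev polynomials outside their interval of approximation to test support size more cheaply than by learning the histogram. Splitting heavy cells is due to Diakonikolas and Kane [12]. That low-order collisions reveal only low-order moments is used in [13, 14].

### 2.3 One-sided hypotheses

Juditsky and Nemirovski [15] match $d$ moments of a measure on an interval with those of a measure that protrudes by about $d^{-2}$. Blanchard, Carpentier and Gutzeit [16] apply this to testing whether a Gaussian mean lies in an orthant. Their upper and lower bounds differ by a factor $\log^{3/2}$ of the dimension. Our lower bound for $m>nL$ is a Poisson counterpart of theirs.

Our main concern is the range $m\le nL$, where the cell masses are themselves poorly known. The new ingredient there is a composition of two Chebyshev polynomials. It has low degree in the quantity estimated from labels and high degree in the quantity estimated without them.

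## 3 Notation

We keep the variables of [1]:

- $X\in\{1,\dots,n\}$ is the value of the feature vector.
- $A\in\{a_0,a_1\}$ is the sensitive attribute. Both groups have positive probability.
- $Y\in\{y_0,y_1\}$ is the label.
- $P$ is the fair distribution and $P_D$ is the observed one.

A *cell* is a pair $(x,a)$. Its *mass* is $P_D(x,a)$ and its *score* is $P_D(y_1\mid x,a)$. Maxima over $x$ range over cells of positive mass.

We write $z_+=\max\{z,0\}$, and TV for total variation distance. Logarithms are natural. Unless stated otherwise, $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. Throughout, $n$ exceeds a sufficiently large absolute constant, and $o(1)$ refers to $n\to\infty$.

## 4 Auditing the Fair World

### 4.1 Statistical Parity and Label Bias

Label bias preserves the masses of the cells and changes their scores to
$$P_D(y_1\mid x,a)=\alpha_aP(y_0\mid x,a)+\beta_aP(y_1\mid x,a).$$
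As in the proof of [1, Theorem 6.1], we assume that it does not reverse the meaning of the label, so $0\le\alpha_a\le\beta_a\le1$. We call $P_D$ *explainable* if it arises in this way from some $P$ under which $Y$ and $A$ are independent. The number $\pi=P(y_1)$ is the *fair base rate*. We write $\pi_{y_1}=\pi$ and $\pi_{y_0}=1-\pi$.

**Theorem 4.1** (Favier et al. [1, Theorems 6.1 and 6.2]). *$P_D$ is explainable with fair base rate $\pi$ if and only if*
$$\pi_y\max_xP_D(y\mid x,a)\le P_D(y\mid a)\qquad\text{for all }y,a.\tag{2}$$

*Proof.* Fix a group whose scores have minimum $\eta_-$, maximum $\eta_+$ and mean $q$. It can be explained with rate $\pi$ exactly when $q=(1-\pi)\alpha+\pi\beta$ for some $\alpha\in[0,\eta_-]$ and $\beta\in[\eta_+,1]$. Indeed, a score $\eta$ then corresponds to the fair score $(\eta-\alpha)/(\beta-\alpha)$, or to $\pi$ if $\alpha=\beta$. The attainable values of $q$ form the interval $[\pi\eta_+,\ \pi+(1-\pi)\eta_-]$, which gives (2). ∎

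We denote the set of solutions $\pi\in[0,1]$ of (2) by $I(P_D)$.

**Example 4.1.** Let half of group $a_1$ have score $0$ and half have score $1$. This forces $\pi=1/2$. Consider two possibilities for group $a_0$:

| Scores in group $a_0$ | Mean | Mean square | Rates allowed by $a_0$ |
|---|---|---|---|
| 50% at $0$, 50% at $1/2$ | $1/4$ | $1/8$ | $[1/4,\,1/2]$ |
| 90% at $1/6$, 10% at $1$ | $1/4$ | $1/8$ | $[1/10,\,1/4]$ |

Only the first is explainable. Yet the labels of two people from a common random cell have the same joint law in both.

### 4.2 A Relaxed Condition

Let $\operatorname{dist}(P_D)$ be the infimum of $\mathrm{TV}(P_D,Q)$ over explainable $Q$ on the same feature set.

An audit receives $m\ge1$ independent draws of $(Y,X,A)$ and $u\ge0$ further independent draws of $(X,A)$, all from $P_D$. The value $u=\infty$ means that the cell masses are given. An *$\varepsilon$-audit* accepts every explainable $P_D$ with probability at least $2/3$, and rejects every $P_D$ with $\operatorname{dist}(P_D)>\varepsilon$ with probability at least $2/3$. Let $\varepsilon^*(n,m,u)$ be the infimum of the $\varepsilon$ for which one exists.

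We replace each maximum in (2) by a level that is seldom exceeded, as measured by
$$G_{y,a}(t)=\sum_xP_D(x,a)\big(P_D(y\mid x,a)-t\big)_+.$$

**Theorem 4.2.** *Suppose that $\pi\in[0,1]$ and levels $t_{y,a}\in[0,1]$ satisfy*
$$G_{y,a}(t_{y,a})\le\delta,\qquad \pi_y\,t_{y,a}\,P_D(a)\le P_D(y,a)+\delta\qquad\text{for all }y,a.$$
*Then $\pi\in I(Q)$ for some $Q$ with the same cell masses as $P_D$ and $\mathrm{TV}(P_D,Q)\le8\delta$.*

*Proof.* Fix $a$, and put $w=P_D(a)$ and $q=P_D(y_1\mid a)$. Replacing $t_{y,a}$ by $\max\{t_{y,a},P_D(y\mid a)\}$ preserves the hypotheses. We may therefore assume that $\alpha=1-t_{y_0,a}$ and $\beta=t_{y_1,a}$ satisfy $\alpha\le q\le\beta$.

Clip the scores of the group to $[\alpha,\beta]$. This costs at most $2\delta$ in total variation and moves the mean by at most $\delta/w$. By the second hypothesis, the new mean $q'\in[\alpha,\beta]$ is within $2\delta/w$ of
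$$J=[\pi\beta,\ \pi+(1-\pi)\alpha].$$
This interval contains $\pi\beta+(1-\pi)\alpha\in[\alpha,\beta]$. Hence the point $q''$ of $J$ nearest to $q'$ also lies in $[\alpha,\beta]$.

Move all scores a common fraction of the way toward $\alpha$ or $\beta$, so that their mean becomes $q''$. This costs $w|q''-q'|\le2\delta$. Scores in $[\alpha,\beta]$ with mean in $J$ satisfy (2). Summing the costs over both groups gives $8\delta$. ∎

## 5 An Optimal Audit

### 5.1 Polynomial Statistics

Consider a cell of mass $p$ in which the label $y$ has probability $\eta$. For a level $t\in[0,1]$, its contribution to $G_{y,a}(t)$ is $v_+$, where $v=p(\eta-t)$. Under Poisson sampling we observe independent counts
$$K\sim\mathrm{Poi}(up),\qquad K_+\sim\mathrm{Poi}(mp\eta),\qquad K_-\sim\mathrm{Poi}(mp(1-\eta)).$$

**Lemma 5.1.** *Let $F$ be a real polynomial in two variables, of degrees at most $D_1$ and $D_2$ in them. There is a statistic $\hat F(K,K_+,K_-)$, defined without knowledge of $p$ and $\eta$, such that $\mathbb E\hat F=F(p,v)$ and*
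$$\mathbb E\hat F^2\le\max\Big\{|F(p+z,v+z')|^2:\ z,z'\in\mathbb C,\ |z|^2\le\tfrac{D_1p}{u},\ |z'|^2\le\tfrac{D_2p}{m}\Big\}.$$

*Proof.* Define
$$H(\omega)=\Big(1+\frac{\omega_1}{u}\Big)^{K}\Big(1+\frac{(1-t)\omega_2}{m}\Big)^{K_+}\Big(1-\frac{t\omega_2}{m}\Big)^{K_-},$$
and let $\hat F=F(\partial_{\omega_1},\partial_{\omega_2})H|_{\omega=0}$. The Poisson generating function gives $\mathbb EH(\omega)=e^{\omega_1p+\omega_2v}$, so $\hat F$ is unbiased. It also gives
$$\mathbb E[H(\omega)H(\omega')]=\mathbb EH(\omega)\,\mathbb EH(\omega')\,\exp\Big(\frac{p}{u}\omega_1\omega_1'+\frac{\sigma^2}{m}\omega_2\omega_2'\Big),$$
where $\sigma^2=p\eta(1-t)^2+p(1-\eta)t^2\le p$.

Let $F_{ij}$ be the Taylor coefficients of $F$ at $(p,v)$. Applying $F(\partial)$ to $\omega_1^i\omega_2^je^{\omega_1p+\omega_2v}$ at $0$ gives $i!\,j!\,F_{ij}$. Expanding the last exponential therefore yields
$$\mathbb E\hat F^2=\sum_{i,j}i!\,j!\Big(\frac pu\Big)^i\Big(\frac{\sigma^2}m\Big)^jF_{ij}^2\le\sum_{i,j}\Big(\frac{D_1p}u\Big)^i\Big(\frac{D_2p}m\Big)^jF_{ij}^2.$$
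By Parseval's identity, the right side is the average of $|F|^2$ over the torus with the stated radii. ∎

We use three classical facts. The Chebyshev polynomial $T_d$ is bounded by $1$ on $[-1,1]$. It satisfies $T_d(1+z)\ge1+d^2z$ for $z\ge0$. Finally, by Bernstein's inequality, a polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ has modulus at most $(2|z|+1)^d$ at every $z\in\mathbb C$.

It follows that $\varphi(z)=T_d(1+2z)^2/(8d^2)$ satisfies
$$\varphi(z)\ge z_+\ \text{ on }\mathbb R,\qquad \varphi\le\frac1{8d^2}\ \text{ on }[-1,0],\qquad|\varphi(z)|\le(4|z|+3)^{2d}\ \text{ on }\mathbb C.\tag{3}$$
This polynomial greatly overestimates large violations, which does no harm in a test.

### 5.2 Estimating the Extreme Scores

**Theorem 5.1.** *For each $(y,a)$ there is an estimator $\hat t_{y,a}\in[0,1]$ such that, for every $P_D$, with probability at least $0.99$,*
$$\hat t_{y,a}\le\max_xP_D(y\mid x,a)\qquad\text{and}\qquad G_{y,a}(\hat t_{y,a})\lesssim\rho(n,m,u).$$

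*Proof.* Write $G=G_{y,a}$, $p_x=P_D(x,a)$, $\eta_x=P_D(y\mid x,a)$ and $\eta^*=\max_x\eta_x$. Since $G\le1$, the choice $\hat t=0$ works whenever $\rho$ is bounded below by a constant. In particular we may assume $m\ge\sqrt n$.

If $u=\infty$, simulate $\lceil nL\rceil$ unlabeled points. This changes $\rho$ by at most a constant factor. So does replacing $m$ by $m/8$ and $u$ by $\max\{m,u\}/8$. Since labels can be discarded, we may thus assume that $u\ge m$ and that we have four independent batches: two labeled ones of size $\mathrm{Poi}(m)$ and two unlabeled ones of size $\mathrm{Poi}(u)$. The original data supply these batches with probability $1-o(1)$.

*Step 1: splitting heavy cells.* Let $B\ge\max\{16L/u,\,1/n\}$; its value is chosen below. If cell $(x,a)$ occurs $K_x$ times in the first unlabeled batch, split it into $1+\lfloor2K_x/(uB)\rfloor$ parts. Assign each later observation to a uniformly random part of its cell. This changes neither $G$ nor $\eta^*$.

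If $p_x>B$, then $K_x\ge up_x/2$ except with probability $e^{-uB/8}\le n^{-2}$. Also $\sum_xK_x\le2u$ with probability $1-o(1)$. We may therefore condition on having at most $n+4/B\le5n$ cells, each of mass at most $B$. From now on $x$ indexes these cells, and $v_x(t)=p_x(\eta_x-t)$.

*Step 2: scanning the levels.* We will construct a number $\delta$, levels $t_0<\dots<t_J=1$ with $J\le L^2$, and statistics $Z_0,\dots,Z_J$ such that:

- (a) $0\le t_0\le\eta^*$, and $G(t_j)-G(t_{j+1})\le\delta$ for $j<J$;
- (b) $\mathbb EZ_j\ge G(t_j)$, and $\mathbb EZ_j\le\delta$ whenever $t_j\ge\eta^*$;
- (c) $\operatorname{Var}Z_j\le\delta^2L^4n^{-3/5}$.

By Chebyshev's inequality, with probability $1-o(1)$ every $Z_j$ is then within $\delta$ of its mean. Let $\hat t$ be the largest $t_j$ with $Z_j>2\delta$, or $t_0$ if there is none.

Every level $t_j\ge\eta^*$, including $t_J$, has $Z_j\le2\delta$. Hence $\hat t\le\eta^*$. Moreover, either $\hat t$ or the next level has $Z_j\le2\delta$, and therefore $G(t_j)\le3\delta$. By (a), $G(\hat t)\le4\delta$.

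*Step 3: the case $m\le nL$.* Put
$$k=\lceil\ell\rceil,\qquad d=\Big\lfloor\frac L{60k}\Big\rfloor,\qquad B=\max\Big\{\frac{16L}u,\frac{k^2}n\Big\},\qquad p_0=\frac B{k^2},\qquad\delta=\frac{2np_0}{d^2}.$$
If $d=0$, then $\ell\ge L/120$ and $\rho\gtrsim1$, so we are done. Otherwise $dk\ge L/120$. Since also $k\le2\ell$,
$$\delta=\max\Big\{\frac{32nL}{u(dk)^2},\frac2{d^2}\Big\}\lesssim\frac n{uL}+\frac{\ell^2}{L^2},$$
which is the required order.

Define $g$ by
$$(p+p_0)\,g(p)=\frac34\Big(1-\frac{T_k(1-2p/B)}{T_k(1+2/k^2)}\Big).$$
The right side vanishes at $p=-p_0$, so $g$ is a polynomial of degree $k-1$. Since $T_k(1+2/k^2)\ge3$,
$$\tfrac12\le(p+p_0)\,g(p)\le1\qquad\text{for }0\le p\le B.\tag{4}$$
Now set
$$F(p,v)=2(p+p_0)\,\varphi\big(v\,g(p)\big).$$
Take $t_j=j/d^2$ for $0\le j\le d^2$. Let $Z_j$ be the sum over all cells of the statistics $\hat F$ at level $t_j$, computed from the second unlabeled batch and one labeled batch.

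Property (a) holds because $G$ is $1$-Lipschitz and $np_0\ge1$.

For (b), let $|v|\le p\le B$. By (3) and (4), $F(p,v)\ge v_+$. If $v\le0$, then $vg(p)\in[-1,0]$, so $F(p,v)\le(p+p_0)/(4d^2)$. These upper bounds sum to at most $(1+5np_0)/(4d^2)\le\delta$.

For (c), both degrees of $F$ are at most $2dk\le L$. In Lemma 5.1 we therefore have $|z|\le\sqrt{LB/u}\le B$ and $|z'|\le\sqrt{LB/m}$. Using $p_0\ge1/n$ and $nL/m\le e^k$,
$$\frac{|v+z'|}{p_0}\le k^2+k\sqrt{nL/m}\le2e^k.$$
By (4), $|g|\le1/p_0$ on $[0,B]$. Since $|1-2(p+z)/B|\le3$, Bernstein's inequality gives $|g(p+z)|\le7^k/p_0$. Consequently
$$|F(p+z,v+z')|\le6B\big(8(7e)^k+3\big)^{2d}\le6Be^{12dk}\le6Bn^{1/5}.$$
Counts in different cells are independent, so
$$\operatorname{Var}Z_j\le180B^2n^{7/5}=45(dk)^4n^{-3/5}\delta^2.$$
This proves (c).

*Step 4: the case $m>nL$.* Put
$$d=\lfloor L/60\rfloor,\qquad B=16/n,\qquad W=4\sqrt{BL/m},\qquad\delta=2nW/d^2.$$
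Then $W\le B$ and $\delta\asymp\sqrt{n/(mL^3)}$.

Use the first labeled batch as a pilot. Each of its counts has mean at most $mB$. By the Poisson Bernstein bound, it deviates from its mean by more than $mW$ with probability at most $2e^{-3mW^2/(8B)}=2n^{-6}$. Condition on a pilot with no such deviation. The nonincreasing functions
$$\tilde v_x(t)=\big((1-t)K_{+,x}-tK_{-,x}\big)/m$$
then satisfy $|\tilde v_x(t)-v_x(t)|\le W$ for all $t\in[0,1]$.

Let $t_0$ be the least $t\in[0,1]$ at which all $\tilde v_x(t)\le W$. The level $\eta^*$ has this property, so $t_0\le\eta^*$. For $t\ge t_0$, call $x$ *active* if $\tilde v_x(t)>-W$. Active cells have $|v_x(t)|\le2W$, and inactive cells have $v_x(t)\le0$.

To choose the remaining levels, consider on $[t_0,1]$ the continuous decreasing function
$$\Psi(t)=\sum_x\Big[(\tilde v_x(t)+W)_++2W(1-t)\Big].$$
Its values lie between $0$ and $20nW=10d^2\delta$. Every cell with $v_x(t)>0$ is active, and $p_x\le-\tilde v_x'+2W$. Hence $-G'\le-\Psi'$ almost everywhere. Cutting $[t_0,1]$ into at most $10d^2$ pieces, on each of which $\Psi$ drops by at most $\delta$, gives (a).

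Let $F(v)=2W\varphi(v/(2W))$. Let $Z_j$ be the sum of $\hat F$ over the cells active at $t_j$, computed from the second labeled batch. Property (b) follows from (3), since $5n\cdot2W/(8d^2)\le\delta$. In Lemma 5.1 we have $|z'|\le W/4$, so $|F(v+z')|\le2W\cdot8^{2d}\le2Wn^{1/5}$. Thus
$$\operatorname{Var}Z_j\le20W^2n^{7/5}=5d^4n^{-3/5}\delta^2,$$
which proves (c). ∎

Substituting these estimates into (2) gives the audit.

**Theorem 5.2.** *One can compute a possibly empty interval $\hat I$ such that, for every $P_D$, with probability at least $0.9$:*

1. *$I(P_D)\subseteq\hat I$;*
2. *every $\pi\in\hat I$ belongs to $I(Q)$ for some $Q$ with $\mathrm{TV}(P_D,Q)\lesssim\rho(n,m,u)$.*

*In particular, $\varepsilon^*(n,m,u)\lesssim\rho(n,m,u)$.*

*Proof.* Let $\hat P$ be the empirical distribution of the labeled sample, and let $\tau=2/\sqrt m$. From (1), $\tau\lesssim\rho$. Define
$$\hat I=\big\{\pi\in[0,1]:\ \pi_y\,\hat t_{y,a}\,\hat P(a)\le\hat P(y,a)+2\tau\ \text{ for all }y,a\big\}.$$
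By Hoeffding's inequality and a union bound, with probability at least $0.9$ the six frequencies $\hat P(a)$ and $\hat P(y,a)$ are within $\tau$ of the truth and all four estimators of Theorem 5.1 succeed.

On this event the first claim follows from (2). Every $\pi\in\hat I$ satisfies $\pi_y\hat t_{y,a}P_D(a)\le P_D(y,a)+4\tau$, so the second follows from Theorem 4.2. The audit rejects exactly when $\hat I$ is empty. ∎

## 6 Limits of Any Audit

### 6.1 Matching Moments

We extend Example 4.1 to any number of moments. The first lemma is a variant of the construction in [15], with the additional property that the means stay bounded.

**Lemma 6.1.** *For every $d\ge1$ there are random variables $U_0\in[0,2d^2]$ and $U_1\in[-1,2d^2]$ with the same first $d$ moments, such that $\Pr(U_1=-1)\ge1/180$ and $\mathbb E|U_i|\le360$ for $i=0,1$.*

*Proof.* For $|j|\le d$ let $\gamma_j=(-1)^j\binom{2d}{d+j}/\binom{2d}d$ and $z_j=j^2+1$. Comparing residues shows that
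$$R(t):=\sum_j\frac{\gamma_j}{j^2+t}=\frac1t\prod_{j=1}^d\frac{j^2}{j^2+t}.$$
Thus $0<R(1)\le1$ and $\frac1{60}<\frac12e^{-10/3}\le R(2)\le\frac12$. Define the signed measure
$$\nu=R(2)\,\delta_{-1}-R(1)\,\delta_0+\sum_j\frac{\gamma_j}{z_j(z_j+1)}\,\delta_{z_j},$$
where $\delta_z$ is the unit mass at $z$.

A polynomial $f$ of degree at most $d$ can be written as
$$f(z)=f(0)(z+1)-f(-1)z+z(z+1)h(z),\qquad\deg h<d.$$
Substitution gives $\int f\,d\nu=\sum_j\gamma_jh(j^2+1)$. This vanishes, being a multiple of the $2d$-th finite difference of a polynomial of degree below $2d$.

Moreover,
$$\int(1+|z|)\,d|\nu|\le2+\sum_j\frac1{j^2+1}<6.$$
The positive and negative parts of $\nu$ therefore have a common mass in $[1/60,3]$. Normalizing them gives the laws of $U_1$ and $U_0$, respectively. ∎

**Lemma 6.2.** *Let $\Lambda(U)$ be an affine vector-valued function, nonnegative on $[-1,2d^2]$. Suppose that on this interval*
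$$\sum_i\frac{(\Lambda_i(U)-\lambda_i)^2}{\lambda_i}\le r\le\frac d{2e}$$
*for some positive vector $\lambda$. Given $U$, draw independent Poisson counts with means $\Lambda_i(U)$. The laws of the counts for $U=U_0$ and $U=U_1$ are within $(er/d)^{d/2}$ in total variation.*

*Proof.* Put $\xi_i(U)=(\Lambda_i(U)-\lambda_i)/\sqrt{\lambda_i}$. Under $\mathrm{Poi}(\lambda)$, the likelihood ratios of $\mathrm{Poi}(\Lambda(U))$ and $\mathrm{Poi}(\Lambda(U'))$ have inner product $e^{\langle\xi(U),\xi(U')\rangle}$. Let $\bar\nu$ be the difference of the laws of $U_1$ and $U_0$. By Cauchy–Schwarz,
$$4\,\mathrm{TV}^2\le\iint e^{\langle\xi(U),\xi(U')\rangle}\,d\bar\nu(U)\,d\bar\nu(U')\le4\sum_{j>d}\frac{r^j}{j!}\le4\Big(\frac{er}d\Big)^d.$$
The terms with $j\le d$ vanish because they are polynomials of degree at most $d$ in $U$. ∎

### 6.2 Hard Distributions

Let $N=n-2$. Our distributions are the normalizations of the following measures $\mu$.

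| Feature | $(y_1,a_0)$ | $(y_0,a_0)$ | $(y_1,a_1)$ | $(y_0,a_1)$ |
|---|---|---|---|---|
| $x\le N$ | $s_x$ | $s'_x$ | $0$ | $0$ |
| $n-1$ | $1$ | $1$ | $1$ | $0$ |
| $n$ | $0$ | $b$ | $0$ | $1$ |

**Lemma 6.3.** *Let $U\in[-1,100L^2]$ be random and let $0<\theta\le1/N$. Let $s,s'$ be affine functions of $U$, almost surely nonnegative, with slopes at most $\theta$ in absolute value. Suppose that $s'-s=\theta U$ and $\mathbb Es,\mathbb Es'\le1/N$. Draw the pairs $(s_x,s'_x)$ as independent copies of $(s,s')$.*

*There is a choice of $b$, depending only on $N$, $\theta$, $\mathbb Es$ and $\mathbb Es'$, such that with probability $1-o(1)$:*

1. *$1/4\le P_D(y_1\mid a_0)\le1/2$;*
2. *if $U\ge0$ almost surely, then $P_D$ is explainable;*
3. *if $\Pr(U=-1)\ge1/180$, then $\operatorname{dist}(P_D)\gtrsim N\theta$.*

*Proof.* Put
$$\Delta=3\mu(y_1,a_0)-\mu(y_0,a_0)=2+3\sum_xs_x-\sum_xs'_x-b,\qquad V=\sum_x(s_x-s'_x)_+.$$
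Choose $b$ so that $\mathbb E\Delta=\kappa N\theta$, where $\kappa\le1/2$ is a small absolute constant. This makes $b\ge1/2$.

The variables $\sum_xs_x$, $\Delta$ and $V$ have standard deviation $O(L^2\theta\sqrt N)=o(N\theta)$. With probability $1-o(1)$, therefore, $\sum_xs_x\le2$ and $0\le\Delta\le2\kappa N\theta\le1$. In case 3 we also have $V\ge N\theta/200$.

On this event $\mu(a_0)=4\mu(y_1,a_0)-\Delta\in[3,12]$, so the total mass is at most $14$. Moreover,
$$P_D(y_1\mid a_0)=\frac14+\frac\Delta{4\mu(a_0)},$$
which proves claim 1.

For the three pairs $(y,a)\ne(y_1,a_0)$ we have $P_D(y\mid a)\ge1/2$, so $\pi=1/2$ satisfies their inequalities in (2). If $U\ge0$, every score in group $a_0$ is at most $1/2$, and the fourth inequality holds too. This proves claim 2.

For claim 3, let $Q$ be explainable with rate $\pi$, and let $\epsilon=\mathrm{TV}(P_D,Q)$. We may assume $\epsilon\le1/100$. Both groups and the cell $(n,a_1)$ have $P_D$-probability at least $1/14$. Probabilities conditional on them thus differ by $O(\epsilon)$ between $P_D$ and $Q$.

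Inequality (2) for $Q$ and $(y_0,a_1)$ now gives $\pi\ge1/2-O(\epsilon)$. For $(y_1,a_0)$ it gives
$$\pi\,Q(y_1,x,a_0)\le\big(\tfrac14+O(\epsilon+\Delta)\big)\,Q(x,a_0)\qquad\text{for every }x.$$
Hence $Q(y_1,x,a_0)-Q(y_0,x,a_0)\le O(\epsilon+\Delta)\,Q(x,a_0)$. Summing over the $x$ with $s_x>s'_x$ yields
$$V/14-2\epsilon\le O(\epsilon+\Delta).$$
For $\kappa$ small enough, this forces $\epsilon\gtrsim N\theta$. ∎

**Theorem 6.1.** *For all $m\ge1$ and $0\le u\le\infty$,*
$$\varepsilon^*(n,m,u)\asymp\rho(n,m,u).$$

*Proof.* Theorem 5.2 is the upper bound. For the lower bound, apply Lemma 6.3 to $U_0$ and to $U_1$, with $d\le7L$. Their means agree, so $b$ is the same in both cases.

Suppose we observe independent Poisson counts with means $2M\mu(y,x,a)$. Their total has mean at least $8M$. With probability at least $0.99$ they therefore supply $M$ independent draws from $P_D$.

In each construction below, the counts of one feature $x\le N$ have laws within $n^{-3/2}$ under $U_0$ and $U_1$. The complete observations are then within $n^{-1/2}$. No test based on $M$ labeled draws can accept the first family and reject the second, each with probability $2/3$. Lemma 6.3 then gives $\varepsilon^*\gtrsim N\theta$.

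*Unknown cell masses.* Let $u<\infty$, and give the audit labels for all $M=m+u$ points. Take
$$d=\lceil3L\rceil,\qquad\theta=\min\Big\{\frac1{361N},\frac1{45dM}\Big\},\qquad s=\theta,\qquad s'=\theta(1+U).$$
The first count has constant mean. The second has mean between $0$ and $6M\theta d^2\le d/e^2$. Apply Lemma 6.2 with $r=d/e^2$ and $\lambda=(2M\theta,r)$. It gives the distance $e^{-d/2}\le n^{-3/2}$. Therefore
$$\varepsilon^*\gtrsim\min\Big\{1,\frac n{(m+u)L}\Big\}.$$

*Known cell masses.* Let $M=m$ and take
$$s=\frac{1-N\theta U}{2N},\qquad s'=\frac{1+N\theta U}{2N},\tag{5}$$
with $N\theta=w/(2d^2)$ and $w\le1$. The cell masses are the same for every draw, so revealing them, or any number of unlabeled points, gives no information. In Lemma 6.2 we may use $\lambda=(m/N,m/N)$ and $r=4mw^2/n$.

If $m\le nL$, choose $w=1/4$ and $d=\lceil6L/\ell\rceil$. Then
$$\frac{er}d\le\frac{e^2}{24}\,\ell e^{-\ell}\le\frac12e^{-\ell/2},$$
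so the distance is at most $e^{-\ell d/4}\le n^{-3/2}$. Since $1\le\ell\le2L$, we obtain $\varepsilon^*\gtrsim\ell^2/L^2$.

If $m>nL$, choose $w=\frac14\sqrt{nL/m}$ and $d=\lceil3L\rceil$. Then $r=L/4\le d/e^2$, and the distance is again at most $n^{-3/2}$. We obtain $\varepsilon^*\gtrsim\sqrt{n/(mL^3)}$.

Together these bounds give (1). ∎

**Corollary 6.1.** *There are absolute constants $\varepsilon_0,C>0$ such that, for $\varepsilon\le\varepsilon_0$:*

1. *With $u=0$, the optimal number of labels for an $\varepsilon$-audit has order $n/(\varepsilon L)+n/(\varepsilon^2L^3)$.*
2. *Every $\varepsilon$-audit has $m+u\gtrsim n/(\varepsilon L)$.*
3. *If $\varepsilon$ is fixed, $n\to\infty$ and $u\ge Cn/(\varepsilon L)$, the optimal number of labels is $n^{1-\Theta(\sqrt\varepsilon)}$.*

*Proof.* For $m\le nL$ we have $\ell^2\lesssim e^{\ell-1}=nL/m$. Comparing the terms on either side of $m=nL$ gives
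$$\rho(n,m,0)\asymp\min\Big\{1,\ \frac n{mL}+\sqrt{\frac n{mL^3}}\Big\},$$
which proves claim 1. Claim 2 follows from the first construction in Theorem 6.1. For claim 3, observe that $\ell/L\to\gamma$ when $m=n^{1-\gamma}$. ∎

## 7 The Number of Labels

In this section the cell masses are known, so that only labels are costly.

### 7.1 Exact Exponents

The exponent in Corollary 6.1 changes in steps.

**Theorem 7.1.** *There are constants $\varepsilon_1\ge\varepsilon_2\ge\cdots$, with $\varepsilon_d\asymp d^{-2}$, such that for $u=\infty$, fixed $d$ and $\varepsilon>0$, and $n\to\infty$:*

1. *if $\varepsilon>\varepsilon_d$, then $O(n^{1-1/d})$ labels suffice for an $\varepsilon$-audit;*
2. *if $\varepsilon<\varepsilon_d$, then $\Omega(n^{1-1/(d+1)})$ labels are necessary.*

*Thus the label complexity is $\Theta(n^{1-1/d})$ for $\varepsilon_d<\varepsilon<\varepsilon_{d-1}$. The constants in these sample sizes may depend on $d$ and $\varepsilon$.*

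*Proof.* The *profile* of $P_D$ is the joint law of the score and the group. Equip profiles with the Wasserstein distance whose cost is $|\eta-\eta'|$ within a group and $1$ between groups.

We first show that dist is a $1$-Lipschitz function of the profile, even across different feature sets. Passing $X$ through a group-dependent random channel averages scores, so it preserves (2). It also contracts total variation. Hence it cannot increase dist.

Given two distributions, couple their cells optimally and use the coupled pair of cells as a new feature for both. Each refined distribution is related to its original by channels in both directions, so it has the same value of dist. The total variation between the two refinements equals the cost of the coupling. This proves the Lipschitz property.

Consequently dist extends continuously to the compact space of all laws on $[0,1]\times\{a_0,a_1\}$. Let $\mathcal E$ be the closure of the explainable profiles. The *$d$-moments* of a profile $\Pi$ are the numbers $\int\eta^j\mathbf 1_{A=a}\,d\Pi$, for $0\le j\le d$ and both $a$. Define
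$$\varepsilon_d=\max\{\operatorname{dist}(\Pi'):\ \Pi'\text{ has the same }d\text{-moments as some }\Pi\in\mathcal E\}.$$

*Claim 1.* By compactness there is $\tau>0$ such that any $\Pi\in\mathcal E$ and any $\Pi'$ with $\operatorname{dist}(\Pi')\ge\varepsilon$ differ by more than $\tau$ in some $d$-moment. It suffices to estimate the moments within $\tau/2$. Those with $j=0$ are known.

Split the cells into at most $3n$ cells of mass at most $1/n$. Discard those of mass below $\tau/(12n)$, which changes each moment by at most $\tau/4$. Use a sample of size $\mathrm{Poi}(m)$ with $m\le n$. For a cell with mass $p$, score $\eta$ and $K$ favorable labels, the statistic
$$p\,\frac{K(K-1)\cdots(K-j+1)}{(mp)^j}$$
has mean $p\eta^j$. Since $mp\le1$, its variance is $O_d(p^2(mp)^{-d})$. Summing over cells gives variance $O_{d,\tau}(n^{d-1}/m^d)$. Chebyshev's inequality proves the claim when $m$ is a large multiple of $n^{1-1/d}$.

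*Claim 2.* Take $\Pi$ and $\Pi'$ attaining $\varepsilon_d$. If a group has mass zero, give it a small atom at score $1/2$ in both profiles. By passing to the limit, $\Pi$ satisfies (2) for some $\pi$, with maxima taken over its support. If $\pi\in\{0,1\}$, the scores are constant in each group and $\pi=1/2$ also works. So assume $0<\pi<1$.

Apply the map $\eta\mapsto(1-\kappa)\eta+\kappa/2$ to both profiles. Their $d$-moments still agree, and the inequalities (2) for $\Pi$ become strict. If the perturbations are small, we still have $\operatorname{dist}(\Pi')>\varepsilon$.

Give each cell $(x,a)$ mass $\Pi(a)/n$. Draw the scores independently from $\Pi(\cdot\mid a)$ in one experiment and from $\Pi'(\cdot\mid a)$ in the other. By the law of large numbers, with probability $1-o(1)$ the first distribution is explainable and the second has distance above $\varepsilon$.

The labels in a cell that receives at most $d$ observations have the same law in both experiments. Some cell receives more with probability at most $2n(m/n)^{d+1}$. This bounds the total variation between the experiments, and it is small unless $m=\Omega(n^{1-1/(d+1)})$.

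*The size of $\varepsilon_d$.* Let $m=\lceil n^{1-1/(d+1/2)}\rceil$. The two claims give $\varepsilon^*(n,m,\infty)\to\varepsilon_d$, while $\rho(n,m,\infty)\to(d+1/2)^{-2}$. Theorem 6.1 yields $\varepsilon_d\asymp d^{-2}$. ∎

### 7.2 Refutation Without a Witness

A natural audit fits a scoring model, selects the people with extreme predicted scores, and checks their label frequencies on held-out data. To cover every method of this kind, call four sets $S_{y,a}$ of feature values a *witness* if (2) has no solution once each maximum is replaced by $P_D(y\mid X\in S_{y,a},\,a)$. Each set must have positive mass in its group. By Theorem 4.1, a witness exists exactly when $P_D$ is not explainable.

**Theorem 7.2.** *Suppose that a procedure, given the cell masses and $m$ labels, outputs a witness with probability at least $2/3$ whenever $\operatorname{dist}(P_D)>\varepsilon$. Then*
$$\varepsilon\gtrsim\frac\ell L\quad\text{if }m\le nL,\qquad\qquad\varepsilon\gtrsim\sqrt{\frac n{mL}}\quad\text{if }m>nL.$$
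*In particular, for small fixed $\varepsilon$ it needs $n^{1-O(\varepsilon)}$ labels.*

*Proof.* Let $z=\ell$ in the first case and $z=\sqrt{nL/m}$ in the second, and put $w=z/(30L)\le1/15$. Use (5) with $N\theta=w$, where $U=-1$ with probability $1/10$ and $U=1$ otherwise. By Lemma 6.3, with probability $1-o(1)$ we have $\operatorname{dist}(P_D)\gtrsim w$ and $P_D(y_1\mid a_0)\in[1/4,1/2]$.

On this event $\pi=1/2$ solves the modified inequalities unless the favorable rate in $S=S_{y_1,a_0}$ exceeds $1/2$. A witness therefore requires
$$\sum_{x\in S,\ x\le N}U_x<0.\tag{6}$$

Give the procedure Poisson counts with means $2m\mu$. Given these counts, the $U_x$ are independent, and the odds of $U_x=-1$ are
$$\frac19\Big(\frac{1+w}{1-w}\Big)^{K_{+,x}-K_{-,x}}.$$
Since $(1+w)/(1-w)\le e^{3w}$ and $e^2<9$, the odds are below $1$ whenever $K_{+,x}-K_{-,x}\le2/(3w)$.

We next bound $\log\mathbb Ee^{z(K_{+,x}-K_{-,x})}$. In the first case it is at most $(4m/n)e^\ell=4eL$. In the second, where $z\le1$, it is at most
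$$\frac{4m}n\big(\cosh z-1+w\sinh z\big)\le\frac{8m}nz^2=8L.$$
As $2z/(3w)=20L$, Markov's inequality and a union bound show that all the odds are below $1$ with probability $1-o(1)$.

When this happens, comparison with independent fair signs shows that (6) has conditional probability at most $1/2$, whichever set $S$ the procedure selects. Allowing for the Poisson sample being too small, the procedure succeeds with probability at most $0.51+o(1)$. Hence $\varepsilon\gtrsim w$. ∎

## 8 Discussion

### 8.1 What the Results Mean for Practice

- Theorem 5.2 gives an interval that contains every fair base rate allowed by [1]. Each rate it contains is valid for a nearby distribution. No accurate model of the scores is needed.
- Corollary 6.1 identifies a threshold for unlabeled data. For fixed $\varepsilon$, fewer than a small multiple of $n/(\varepsilon\log n)$ unlabeled points save at most a constant factor in labels. A large multiple reduces the labels to $n^{1-\Theta(\sqrt\varepsilon)}$, the same form as with known cell masses.
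- Theorem 7.2 limits audits that search for offending subpopulations. With $n^{1-\gamma}$ labels they need violations of order at least $\gamma$, whereas the optimal audit detects violations of order $\gamma^2$.

### 8.2 Limitations

The bounds are worst-case over unstructured features. For fixed $m$, the detectable violation stays bounded away from zero as $n\to\infty$, so rich feature spaces require further assumptions. We have not optimized the constants, and the audit as stated is not meant for small datasets.

The audit tests the exact model. It may reject distributions that are close to explainable, for example when the flip rates depend slightly on $X$. Acceptance does not show that label bias actually occurred, since other mechanisms can produce the same distribution.

## 9 Conclusion and Future Work

The condition of Favier et al. for statistical parity under label bias can be checked from samples at rate (1), and no method does better. The rate separates two costs: order $n/(\varepsilon\log n)$ observations are needed in total, while polynomially fewer of them need labels.

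We leave open the exact values of the thresholds $\varepsilon_d$, the optimal rate for audits that must tolerate feature-dependent bias, and the extension to more than two labels.
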